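\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\alg}{\textnormal{\texttt{SCREEN-ALG}}}
\newcommand{\Sample}{\mathtt{Sample}}
\newcommand{\Top}{\mathtt{Top}}

\title{The Minimax Simple Regret of Budgeted Causal Bandits\\ on No-backdoor Graphs}
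\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with budget $B$ must find a good single-node intervention in a causal graph without open backdoor paths. An observation costs one unit and an intervention costs at least as much. Nair, Patil and Sinha bounded the simple regret of this problem, and Jamshidi, Etesami and Kiyavash improved their bound. Still, the known upper and lower bounds do not match, even on the parallel graph with unit costs. We determine the minimax simple regret up to universal constants for every no-backdoor graph, all marginals of the intervenable nodes, all costs and every budget. It is $\Theta(\min\{1,\sqrt{\lambda/B}\})$, where $\lambda$ solves an explicit equation in one variable. A single algorithm, which does not know the marginals, attains this rate and is optimal at all confidence levels at once. We also find the leading constant when $\lambda$ is much larger than the threshold parameter of earlier work and much smaller than $B$. In that regime the minimax regret is $(1+o(1))\sqrt{\lambda/(2B)}$.
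\end{abstract}

\section{Introduction}\label{sec:intro}

A causal Bayesian network (CBN) \cite{Pea09} describes how a system behaves on its own and how it responds when a variable is forced to a chosen value. In the causal bandit problem \cite{LLR16} the graph of the network is known and its conditional distributions are not. Each permitted intervention is an arm, and the learner looks for the arm that maximizes the mean of a reward variable. The graph is useful because a passive observation can carry information about many arms at once.

As an example, take a production line with many on/off settings, one of which is to be fixed permanently to raise the yield. The settings fluctuate in normal operation, so cheap logs say something about all of them. However, the logs say little about a value that rarely occurs. Moreover, among many settings a few will look good by chance. A controlled trial resolves either doubt, but it is expensive and tests one setting. The question is how much can be learned for a given total expense.

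Nair, Patil and Sinha \cite{NPS21} posed this question for \emph{no-backdoor graphs} with $M$ binary intervenable nodes, where an observation costs $1$ and an intervention costs $\gamma\ge1$. Their main result on the trade-off \cite[Theorem 2]{NPS21} is an algorithm whose expected simple regret, for large budgets $B$, is
\begin{equation}\label{eq:old}
O\left(\sqrt{\frac KB\log\frac{MB}{K}}\right),\qquad K=\min\{\gamma m,\,1/p\}.
\end{equation}
Here $p>0$ is the smallest probability of a value of an intervenable node. The parameter $m$, from \cite{LLR16}, is the least $\tau\ge2$ such that at most $\tau$ nodes have a value of probability below $1/\tau$. Jamshidi, Etesami and Kiyavash \cite{JEK24} allowed unequal costs and replaced $K$ in \eqref{eq:old} by a smaller, cost-aware threshold. To our knowledge theirs is the best existing bound. For the parallel graph with $\gamma=1$, the known lower bound is $\Omega(\sqrt{m/B})$ \cite{LLR16}. Even in this simplest case, these results do not say how much of the logarithm is necessary.

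\subsection{Our Contributions}

We close the gap on all no-backdoor graphs. The answer involves two parameters, defined in Section~\ref{sec:params}. The first, $\kappa$, is the threshold of \cite{JEK24}, computed after dominated nodes are discarded. The second, $\lambda$, is new and satisfies $\kappa/4\le\lambda\le\kappa(4+\log M)$.

\medskip\noindent\textbf{Upper bound}: In Section~\ref{sec:upper} we give \alg, whose expected simple regret is $O(\sqrt{\lambda/B})$. For every $\delta$, its regret is
\[
O\left(\sqrt{\frac{\lambda+\kappa\log(1/\delta)}{B}}\right)
\]
with probability at least $1-\delta$ (Theorem~\ref{thm:upper}). The algorithm knows neither the marginals nor $\delta$. Costs may be unequal, probabilities may be zero, and there is no condition on $B$.

\medskip\noindent\textbf{Lower bound}: In Section~\ref{sec:lower} we show that both guarantees are optimal up to universal constants for each graph, each vector of marginals and each vector of costs (Theorem~\ref{thm:lower}). This holds even against algorithms that know the marginals. With a uniform cost $\gamma$ the minimax regret has the closed form
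\[
\Theta\left(\min\left\{1,\ \sqrt{\frac1B\max_k\frac{\log(1+k\min\{1,\gamma q_k\})}{q_k}}\right\}\right),
\]
where $q_1\le q_2\le\cdots$ are the probabilities of the rarer values of the retained nodes (Theorem~\ref{thm:uniform}). The case $\gamma=1$ settles the minimax rate of the parallel bandit of \cite{LLR16}.

\medskip\noindent\textbf{Leading constant}: When $\kappa\ll\lambda\ll B$, the minimax regret is $(1+o(1))\sqrt{\lambda/(2B)}$ (Theorem~\ref{thm:sharp}).

\section{Model and Notations}\label{sec:model}

Let $\cG$ be a known directed acyclic graph whose nodes are observed random variables with finite ranges. It contains a reward node $Y\in\{0,1\}$ and intervenable nodes $X_1,\dots,X_M\in\{0,1\}$. The arm set $\cA$ consists of the observational arm $a_0=do()$ and the arms $a_{i,x}=do(X_i=x)$. A pull returns an independent sample of all nodes under the chosen intervention. The mean reward of arm $a$ is $\mu_a$, abbreviated $\mu_0$ or $\mu_{i,x}$, and $\mu^*=\max_{a\in\cA}\mu_a$. For $a=a_{i,x}$ we put $p_a=\PP(X_i=x)$, and we write $\bp=(\PP(X_i=1))_{i\le M}$. Logarithms are natural.

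We assume that $\cG$ is a \emph{no-backdoor graph}: every path between an $X_i$ and $Y$ that begins with an edge into $X_i$ contains a collider. The back-door theorem \cite[Theorem 3.3.2]{Pea09}, with the empty adjustment set, then gives
\begin{equation}\label{eq:backdoor}
\mu_{i,x}=E[Y\mid X_i=x]\qquad\text{whenever }\PP(X_i=x)>0.
\end{equation}
The basic example is the \emph{parallel graph}, whose only edges are $X_i\to Y$.

\subsection{Budgeted Causal Bandits}

A pull of $a_0$ costs $1$. A pull of any other arm $a$ costs a known amount $c_a\in[1,\infty)$, and $c(S)=\sum_{a\in S}c_a$. The model of \cite{NPS21} is the case $c_a=\gamma$. An algorithm pulls arms adaptively, possibly at random, and never spends more than $B>0$. It then outputs an arm $\widehat a$. Its simple regret is the random variable $r(B)=\mu^*-\mu_{\widehat a}$.

Let $\cI(\cG,\bp)$ be the set of CBNs on $\cG$ with marginals $\bp$. As in \cite{NPS21}, the nodes other than $X_1,\dots,X_M,Y$ may have any finite range. The minimax simple regret is
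\[
r^*(B)=\inf_{\mathtt{ALG}}\ \sup_{\nu\in\cI(\cG,\bp)}E_\nu[r(B)],
\]
where the algorithm may depend on $\cG$, $\bp$, the costs and $B$.

\subsection{The Complexity Parameters}\label{sec:params}

Call $X_i$ a \emph{frontier node} if some directed path from $X_i$ to $Y$ contains no other intervenable node. Let $\cF$ be the set of arms $a_{i,x}$ of the frontier nodes. We assume $\cF\neq\emptyset$, since otherwise all arms have the same mean. Lemma~\ref{lem:frontier} shows that $\cF$ contains an optimal arm.

Let $\cR\subset\cF$ contain the less probable arm of each frontier node, with ties broken arbitrarily. For $a\in\cF$ set
\[
\rho_a=\frac{p_a}{\max\{p_a,1-p_a\}},\qquad\text{so that}\quad p_a\le\rho_a\le2p_a .
\]
Thus $\rho_a=p_a/(1-p_a)$ on $\cR$ and $\rho_a=1$ on $\cF\setminus\cR$. The two parameters are
\begin{align}
\kappa&=\min\big\{\tau\ge2:\ c(\{a\in\cF:p_a<1/\tau\})\le\tau\big\},\label{eq:kappa}\\
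\lambda&=\min\big\{\tau>0:\ \Phi(\tau)\le\tfrac12\big\},\qquad
\Phi(\tau)=\sum_{a\in\cR}\min\Big\{1,\frac{c_a}{\tau}\Big\}e^{-\tau\rho_a}.\label{eq:lambda}
\end{align}
Both minima exist. The cost in \eqref{eq:kappa} is non-increasing and right-continuous in $\tau$, and $\Phi$ is continuous and non-increasing with limits $|\cR|$ at $0$ and $0$ at infinity. With uniform costs, both $\tau=\gamma m$ and $\tau=1/p$ are feasible in \eqref{eq:kappa}, so $\kappa\le K$.

The intuition behind \eqref{eq:lambda} is as follows. After about $\tau/(2\eps^2)$ observations, arm $a$ appears $\eps$ better than it is with probability roughly $e^{-\tau\rho_a}$. Exposing such a false lead by intervention takes roughly a fraction $c_a/\tau$ of the budget. So $\lambda$ is the scale at which the learner can afford to check all its false leads.

\section{Simple Regret in No-backdoor Graphs}\label{sec:upper}

The algorithms of \cite{LLR16,NPS21,JEK24} intervene only on arms that were seldom observed. They trust the observational estimates of all other arms and pay for this with a union bound. \alg\ (Algorithm~\ref{alg:main}) also re-examines the arms that look best. Many estimates may then be wrong, provided that the overestimated arms have small total cost.

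\subsection{The Screening Algorithm}

Given a batch of pulls of $a_0$ and an arm $a=a_{i,x}$, let $\hp_a$ be the fraction of samples with $X_i=x$. Let $\hmu_a$ be the average reward over those samples, or $0$ if there are none. The algorithm computes an integer $W$ and weights $w_a=\min\{c_a,W\}$, and we write $w(S)=\sum_{a\in S}w_a$. It uses two subroutines.
\begin{itemize}
\item $\Sample(a,\ell)$ estimates $\mu_a$ from fresh pulls at cost exactly $\ell w_a$. If $c_a\le W$, it pulls $a$ a total of $\ell$ times and returns the average reward. Otherwise it pulls $a_0$ a total of $\ell W$ times and returns the estimate $\hmu_a$ of this batch.
\item $\Top(S,x)$ takes a set $S$ ranked by decreasing estimate, with ties broken arbitrarily. It returns the shortest initial segment of weight at least $x$, or all of $S$ if $w(S)<x$.
\end{itemize}

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
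\begin{algorithmic}
\State INPUT: $\cG$, the costs, $B$, and $\eta\in(0,1/2]$. If $n$ or $k$ below is $0$, stop and output $a_0$.
\end{algorithmic}
\begin{algorithmic}[1]
\State Pull $a_0$ for $n=\lfloor(1-\eta)B\rfloor$ rounds. Compute $\hp_a$ and $\hmu_a$ for all $a\in\cF$.
\State Compute $\hk$ from \eqref{eq:kappa} with $\hp_a$ in place of $p_a$. Set $W=\lceil8\hk\rceil$ and $k=\lfloor\eta B/(12W)\rfloor$.
\State Rank $\cF$ by $\hmu_a$ and let $P=\Top(\cF,W)$.
\State Set $S_0=P\cup\{a\in\cF:\hp_a<1/\hk\}$ and $j=0$.
\While{$S_j\ne\emptyset$}
\State Rank the arms $a\in S_j$ by $\Sample(a,2^jk)$ and let $P_j=\Top(S_j,w(S_j)/4)$.
\State Let $b_j$ be the last arm of $P_j$, and give it the score $z_j=\Sample(b_j,2^jk)$.
\State Set $S_{j+1}=P_j\setminus\{b_j\}$ and increase $j$ by one.
\EndWhile
\State Output an arm $b_j$ of largest score.
\end{algorithmic}
\end{algorithm}

Steps 1--4 build a shortlist, and steps 5--10 run a tournament on it. The tournament is a weighted form of median elimination \cite{EMM06}. In each round it sets the boundary arm $b_j$ aside as a finalist. This makes the remaining weight shrink by a factor of four however unequal the costs are.

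\subsection{The Regret Guarantee}

\begin{theorem}\label{thm:upper}
Let $C=1000$. On every CBN with a no-backdoor graph, for all costs, all $B>0$ and all $\eta\in(0,1/2]$, \alg\ spends at most $B$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
r(B)\le\sqrt{\frac{\lambda}{2(1-\eta)B}}+C\sqrt{\frac{\kappa\log(2/\delta)}{\eta B}}+\frac{C\lambda}{B}.
\end{equation}
Moreover,
\begin{equation}\label{eq:exp}
E[r(B)]\le\sqrt{\frac{\lambda}{2(1-\eta)B}}+2C\sqrt{\frac{\kappa}{\eta B}}+\frac{C\lambda}{B}.
\end{equation}
In particular, for $\eta=1/2$ we have $E[r(B)]=O(\sqrt{\lambda/B})$, and $r(B)=O(\sqrt{(\lambda+\kappa\log(1/\delta))/B})$ with probability at least $1-\delta$.
\end{theorem}

We prove Theorem~\ref{thm:upper} in Section~\ref{sec:pf-upper}, without trying to optimize $C$. Since $\lambda\le\kappa(4+\log M)$, the expected regret is never of larger order than the bounds of \cite{NPS21,JEK24}. Their factor $\sqrt{\log B}$ always disappears. The factor $\sqrt{\log M}$ survives only to the extent that the next section shows to be necessary.

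\section{Lower Bounds and the Minimax Regret}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix a no-backdoor graph $\cG$, marginals $\bp\in[0,1]^M$, costs, a budget $B>0$ and $\delta\in(0,1/8]$. For every algorithm there is an instance in $\cI(\cG,\bp)$ on which, with probability at least $\delta$,
\[
r(B)\ge\frac1{70}\min\left\{1,\sqrt{\frac{\lambda+\kappa\log(1/\delta)}{B}}\right\}.
\]
Consequently $r^*(B)=\Theta(\min\{1,\sqrt{\lambda/B}\})$, with universal constants.
\end{theorem}

Thus $\lambda$ governs the expected regret, while $\kappa$ governs only the price of higher confidence. Knowing $\bp$ helps by at most a constant factor. When $\lambda$ dominates $\kappa$, the upper and lower bounds also agree in the leading constant.

\begin{theorem}\label{thm:sharp}
Let $y=(\kappa/\lambda)^{1/3}$. There is a universal constant $C'$ such that, for all no-backdoor graphs, marginals, costs and budgets,
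\[
(1-5y)\sqrt{\frac{\lambda}{2B+4\lambda}}\ \le\ r^*(B)\ \le\ \Big(1+C'y+C'\sqrt{\lambda/B}\Big)\sqrt{\frac{\lambda}{2B}}.
\]
Hence $r^*(B)=(1+o(1))\sqrt{\lambda/(2B)}$ along any sequence of problems with $\kappa/\lambda\to0$ and $\lambda/B\to0$. Along such a sequence, for any fixed $\eta$, the expected regret of \alg\ is at most $((1-\eta)^{-1/2}+o(1))\,r^*(B)$.
\end{theorem}

In the cost model of \cite{NPS21}, the order of $\lambda$ can be read off from the sorted marginals.

\begin{theorem}\label{thm:uniform}
Suppose that every intervention costs $\gamma\ge1$. Let $q_1\le\dots\le q_{|\cR|}$ be the numbers $p_a$ for $a\in\cR$, and put
\[
\Lambda=\max_k\Lambda_k,\qquad\Lambda_k=\frac{\log(1+k\min\{1,\gamma q_k\})}{q_k},
\]
with $\Lambda_k=\gamma k$ if $q_k=0$. Then $\Lambda/3\le\lambda\le8\Lambda$, and so $r^*(B)=\Theta(\min\{1,\sqrt{\Lambda/B}\})$.
\end{theorem}

These three theorems are proved in Sections~\ref{sec:pf-lower}--\ref{sec:pf-uniform}.

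\section{Examples}\label{sec:examples}

\noindent\textbf{Example 1 (comparison of rates)}: Table~\ref{tab} evaluates the bounds on the parallel graph. Its last column follows from Theorem~\ref{thm:uniform}. In the first three rows the lower bound of \cite{LLR16} corresponds to the column $\kappa$, so it is tight in the first row and not in the next two. The first and last rows have the same $\kappa$ and $M$ but different rates. Hence no function of $\kappa$, $M$ and $B$ alone gives the minimax rate. The last row has $\gamma=1/(pm)$ and shows that \eqref{eq:old} can be off by a polynomial factor, as already follows from \cite{JEK24}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Marginals & $\gamma$ & $\kappa$ & \cite{NPS21} & \cite{JEK24} & Minimax\\ \hline
all $q_k=1/M$ & $1$ & $M$ & $M\log B$ & $M\log B$ & $M$\\ \hline
all $q_k=\frac{\log M}{M}$ & $1$ & $\frac{M}{\log M}$ & $\frac{M\log B}{\log M}$ & $\frac{M\log B}{\log M}$ & $\frac{M\log\log M}{\log M}$\\ \hline
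all $q_k=1/2$ & $1$ & $2$ & $\log B$ & $\log B$ & $\log M$\\ \hline
$q_1=1/M^2$, others $1/M$ & $M$ & $M$ & $M^2\log B$ & $M\log B$ & $M\log M$\\ \hline
\end{tabular}
\caption{The last three columns give the order of $B\cdot(\text{expected regret})^2$, for large $M$ and $B\ge M^5$.}\label{tab}
\end{table}

\noindent\textbf{Example 2 (an exact constant)}: On the parallel graph, let all $q_k$ equal $q\in(0,1/2]$ and let all interventions cost $\gamma$. Put $N=M\min\{1,\gamma q\}$ and $\rho=q/(1-q)$. For $z\ge1$ we have $Ne^{-z}/z\le\Phi(z/\rho)\le2Ne^{-z}$. Therefore $\lambda\rho\sim\log N$ as $N\to\infty$, while $\kappa\le1/q$. If also $qB/\log N\to\infty$, Theorem~\ref{thm:sharp} gives
\[
r^*(B)=(1+o(1))\sqrt{\frac{(1-q)\log(M\min\{1,\gamma q\})}{2qB}}.
\]
Here the whole effect of cheap interventions is to reduce the effective number of candidates from $M$ to $M\gamma q$.

\section{Discussion and Future Work}

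Several of our ingredients come from earlier work. Observing first and then intervening on rare arms is the strategy of \cite{LLR16}, who also suggested using elimination in the second phase. The cost-aware threshold is due to \cite{JEK24}. The geometric schedule, and the use of Markov's inequality to count overestimated arms, come from median elimination \cite{EMM06}. Related procedures exist for a fixed budget \cite{KKS13} and for unequal variances \cite{ZT22}. Discarding dominated nodes is in the spirit of \cite{LB18}. Lemma~\ref{lem:two} adapts the construction of \cite{MT04}, and Lemma~\ref{lem:many} uses the H\"older change of measure familiar from strong converses \cite{Ari73}. Our additions are the parameter $\lambda$, the shortlist measured by capped costs, and the analysis that makes the two sides meet.

Other work on pure exploration treats graphs with backdoor paths or hidden confounders \cite{MNS22,JEK24}, or gives gap-dependent guarantees at fixed confidence \cite{XC23}. These results cover settings that ours does not, and their upper bounds carry union-bound logarithms. Exact logarithmic factors were found in \cite{CHZ23} for a different feedback model, in which a pull reveals a fixed group of arms.

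Our results have three limitations. First, when some frontier node is not a parent of $Y$, the lower bounds let intermediate nodes have large finite ranges. Restricting those ranges can only make the problem easier, and we do not determine by how much. Second, we do not identify the leading constant when $\lambda$ and $\kappa$ have the same order. Third, we treat only simple regret without backdoor paths. It would be interesting to find the analogue of $\lambda$ for graphs that require adjustment.

\section{Proofs of Theorems}

\subsection{Theoretical Preliminaries}

We use the following standard inequalities; see \cite[Chapter 2]{BLM13} and \cite[Theorem 14.2]{LS20}.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item (Hoeffding) The average of $n$ independent $[0,1]$-valued variables exceeds its mean by $u\ge0$ or more with probability at most $e^{-2nu^2}$. The same holds for the lower tail.
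\item (Chernoff) If $N$ is binomial with parameters $n$ and $p$, then $\PP\{N\le np/2\}\le e^{-np/8}$, and $\PP\{N\ge2n\bar p\}\le e^{-n\bar p/3}$ for every $\bar p\ge p$.
\item (Bernstein) If $D_1,\dots,D_n$ are independent, have mean zero and variance at most $s^2$, and are at most $b$, then $\PP\{\sum_tD_t\ge nx\}\le\exp(-nx^2/(2s^2+2bx/3))$ for $x>0$.
\item (Bretagnolle--Huber) For probability measures $\PP,\PP'$ and any event $A$, we have $\PP(A^c)+\PP'(A)\ge\frac12e^{-\KL(\PP,\PP')}$.
\end{enumerate}
\end{lemma}

We also use a capped form of Markov's inequality. If $S$ is a random subset of $\cF$, then
\begin{equation}\label{eq:markov}
\PP\{c(S)\ge\kappa\}\le\sum_{a\in\cF}\min\{1,c_a/\kappa\}\,\PP\{a\in S\}.
\end{equation}
This holds because $c(S)\ge\kappa$ implies $\sum_{a\in S}\min\{1,c_a/\kappa\}\ge1$.

\begin{lemma}\label{lem:frontier}
Some arm $a^*\in\cF$ has $\mu_{a^*}=\mu^*$.
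\end{lemma}
\begin{proof}
We show that every arm outside $\cF$ has a mean that is a convex combination of means in $\cF$. For $a_0$ this follows from \eqref{eq:backdoor} applied to any frontier node. If $X_i$ is not an ancestor of $Y$, then $\mu_{i,x}=\mu_0$.

Now let $X_i$ be an ancestor of $Y$ that is not a frontier node. Take a directed path from $X_i$ to $Y$. Its last intervenable node $X_j$ is a frontier node. Let $Q$ be the part of the path from $X_i$ to $X_j$. Suppose that a directed path $Q'$ from $X_i$ to $Y$ avoids $X_j$, and let $Z$ be the last node of $Q$ that lies on $Q'$. Follow $Q$ backwards from $X_j$ to $Z$, and then $Q'$ forwards to $Y$. This path begins with an edge into $X_j$ and has no collider, a contradiction.

So every directed path from $X_i$ to $Y$ passes through $X_j$, and $E[Y\mid do(X_i=x,X_j=x')]=\mu_{j,x'}$. The network obtained by $do(X_i=x)$ is a CBN on a subgraph of $\cG$, so \eqref{eq:backdoor} applies to $X_j$ in it. This gives $\mu_{i,x}=\sum_{x'}\PP(X_j=x'\mid do(X_i=x))\,\mu_{j,x'}$.
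\end{proof}

From now on let
\[
\cH=\{a\in\cF:p_a<1/\kappa\},\qquad J=\{a\in\cR:p_a\le1/\kappa\},\qquad\tau_L=(\sqrt\lambda+\sqrt{\kappa L})^2 .
\]
By definition $c(\cH)\le\kappa$, and $\rho_a\ge1/\kappa$ for $a\in\cF\setminus\cH$.

\begin{lemma}\label{lem:params}
\begin{enumerate}
\item $c(J)\ge\kappa/2$.
\item For every $\tau>0$, $\lambda\le\tau+\kappa(4+\log\max\{1,\Phi(\tau)\})$.
\item $1/2\le\kappa/4\le\lambda\le\kappa(4+\log M)$.
\item For every $L\ge1$, $\sum_{a\in\cF\setminus\cH}\min\{1,c_a/\kappa\}e^{-\tau_L\rho_a}\le e^{-L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $\kappa=2$, then $J=\cR$ and $c(J)\ge1$. If $\kappa>2$, then for all $\tau<\kappa$ close enough to $\kappa$ the set in \eqref{eq:kappa} equals $J$. Minimality of $\kappa$ gives $c(J)>\tau$ for these $\tau$, so $c(J)\ge\kappa$.

2. Let $s=\kappa(4+\log\max\{1,\Phi(\tau)\})$. Splitting $\cR$ according to membership in $\cH$,
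\[
\Phi(\tau+s)\le c(\cH)/s+e^{-s/\kappa}\Phi(\tau)\le\tfrac14+e^{-4}<\tfrac12 .
\]

3. For the upper bound, use $\Phi\le M$ in part 2 and let $\tau\to0$. For the lower bound, let $\tau\le\kappa/4$. Arms in $J$ have $\rho_a\le2/\kappa$, so part 1 gives $\Phi(\tau)\ge e^{-1/2}\min\{1,c(J)/\tau\}=e^{-1/2}>1/2$.

4. Let $s=\tau_L-\lambda=2\sqrt{\lambda\kappa L}+\kappa L\ge\kappa$. By part 3, $\min\{1,c_a/\kappa\}\le(4\lambda/\kappa)\min\{1,c_a/\lambda\}$. So the arms of $\cR\setminus\cH$ contribute at most $(4\lambda/\kappa)e^{-s/\kappa}\Phi(\lambda)\le2(\lambda/\kappa)e^{-s/\kappa}$.

The arms of $\cF\setminus\cR$ contribute at most $|\cR|e^{-\lambda}e^{-s}$. From $c_a\ge1$ and $\rho_a\le1$ we get $\frac12\ge\Phi(\lambda)\ge|\cR|\min\{1,1/\lambda\}e^{-\lambda}$. Since $\lambda\ge1/2$, this gives $|\cR|e^{-\lambda}\le\lambda$. Since $s\ge\kappa$, we also have $e^{-s}\le e^{-s/\kappa}e^{-(\kappa-1)}\le e^{-s/\kappa}/\kappa$.

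Writing $x=\sqrt{\lambda/\kappa}$, the whole sum is at most $3x^2e^{-s/\kappa}\le3x^2e^{-2x}e^{-L}\le3e^{-2}e^{-L}\le e^{-L}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf-upper}

We first check the budget. We have $w(P)\le2W$, and the arms with $\hp_a<1/\hk$ have total cost at most $\hk\le W$. So $w(S_0)\le3W$. By minimality of $P_j$ we have $w(S_{j+1})<w(S_j)/4$. Round $j$ costs at most $2\cdot2^jk\,w(S_j)\le6kW2^{-j}$. The tournament therefore costs at most $12kW\le\eta B$, and step 1 costs at most $(1-\eta)B$.

The next lemma controls the observational estimates. In its second part, subtracting the overall average reward improves the exponent from $p_a$ to $\rho_a$. This is needed for the exact constant.

\begin{lemma}\label{lem:obs}
Let $a\in\cF$. Let $\hmu_a$ be computed from $n\ge1$ pulls of $a_0$, and let $\hmu_0$ be the average of all $n$ rewards.
\begin{enumerate}
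\item For $u>0$, each of the events $\hmu_a>\mu_a+u$ and $\hmu_a<\mu_a-u$ has probability at most $e^{-np_au^2/2}$.
\item For $u,v>0$ with $\eps=u+v\le1$,
\[
\PP\{\hmu_a>\mu_a+\eps\ \text{ and }\ \hmu_0\le\mu_0+v\}\le\exp\left(-\frac{2n\rho_au^2}{(1+5\eps)^2}\right).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $a=a_{i,x}$, $p=p_a$ and $I=\one\{X_i=x\}$. Both claims are trivial if $p=0$, so let $p>0$.

1. We may assume $u\le1$. Let $N$ be the number of samples with $I=1$. Given the values of $I$ in all samples, \eqref{eq:backdoor} and Hoeffding's inequality bound each probability by $e^{-2Nu^2}$. This also holds when $N=0$. Finally,
\[
E[e^{-2Nu^2}]=\big(1-p(1-e^{-2u^2})\big)^n\le e^{-npu^2/2},
\]
because $1-e^{-2u^2}\ge u^2/2$ for $u\le1$.

2. For a single sample define the mean-zero variables
\[
V=I(Y-\mu_a)-p(Y-\mu_0),\qquad D=V-\eps(I-p).
\]
Considering $I=0$ and $I=1$ separately shows that $D\le2$. Also,
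\[
D=I(Y-\mu_a-\eps)-p(Y-\mu_0-v)+pu .
\]
So on the event in question, the $n$ copies of $D$ sum to at least $npu$.

We now bound the variance. Let $h=\max\{p,1-p\}$, $\mu'=\mu_{i,1-x}$, $d=\mu_a-\mu'$, $s_1=\mu_a(1-\mu_a)$ and $s_0=\mu'(1-\mu')$. Since $\mu_a-\mu_0=(1-p)d$, we have $V=(I-p)(Y-\mu_a)-p(1-p)d$. Hence
\begin{align*}
\Var(V)&=p(1-p)^2s_1+(1-p)p^2(s_0+d^2)-p^2(1-p)^2d^2\\
&=p(1-p)\big[(1-p)s_1+ps_0+p^2d^2\big].
\end{align*}
For $t\in[0,1]$, the quantity $g(t)=ts_1+(1-t)s_0+t(1-t)d^2$ is the variance of a Bernoulli variable with mean $t\mu_a+(1-t)\mu'$. Thus $g(t)\le1/4$. Comparing term by term gives $\Var(V)\le p(1-p)g(1-p)$ if $p\le1/2$, and $\Var(V)\le p^2g(p)$ if $p\ge1/2$. In both cases $\Var(V)\le ph/4$.

Since $\Var(I)\le ph$, the triangle inequality in $L^2$ gives $\Var(D)\le ph(1+2\eps)^2/4$. Using $h\ge1/2$ and $u\le\eps$,
\[
2\Var(D)+\frac{4pu}{3}\le\frac{ph}{2}\Big((1+2\eps)^2+\frac{16\eps}{3}\Big)\le\frac{ph}{2}(1+5\eps)^2 .
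\]
The claim follows from Bernstein's inequality with $x=pu$ and $b=2$, because $p/h=\rho_a$.
\end{proof}

The shortlist need not contain an optimal arm. We show that it contains a nearly optimal one.

\begin{lemma}\label{lem:screen}
Let $L\ge1$ and $n\ge120\tau_L$. With probability at least $1-6e^{-L}$, steps 1--4 give $2\kappa\le W\le17\kappa$ and
\[
\mu^*-\max_{a\in S_0}\mu_a\le\sqrt{\frac{\lambda}{2n}}+\frac{15\lambda}{n}+6\sqrt{\frac{\kappa L}{n}} .
\]
\end{lemma}
\begin{proof}
Put $\sigma=\sqrt{\tau_L/(2n)}$, $u=\sigma(1+15\sigma)$, $v=\sqrt{L/(2n)}$ and $\eps=u+v$. Then $v\le\sigma\le1/15$, so $\eps\le3\sigma\le1$. Note also that $n\ge120\kappa L$. Fix $a^*$ as in Lemma~\ref{lem:frontier}. Define the random sets
\begin{gather*}
U=\{a\in\cF\setminus\cH:\hp_a<p_a/2\},\qquad J'=\{a\in J:\hp_a\ge2/\kappa\},\\
O=\{a\in\cF\setminus\cH:\hmu_a>\mu_a+\eps\}.
\end{gather*}
We consider four events.
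\begin{itemize}
\item $E_1$: $c(U)<\kappa$. By the Chernoff bound, $\PP\{a\in U\}\le e^{-n\rho_a/16}\le e^{-\tau_L\rho_a}$. By \eqref{eq:markov} and Lemma~\ref{lem:params}(4), $E_1$ fails with probability at most $e^{-L}$.

\item $E_2$: $c(J')<c(J)/2$. Each $a\in J$ lies in $J'$ with probability at most $e^{-n/(3\kappa)}\le e^{-L}$. By Markov's inequality, $E_2$ fails with probability at most $2e^{-L}$.

\item $E_3$: $c(O)<\kappa$. Let $O'=O$ if $\hmu_0\le\mu_0+v$, and $O'=\emptyset$ otherwise. Hoeffding's inequality gives $\PP\{O'\ne O\}\le e^{-L}$. Since $1+5\eps\le1+15\sigma$, Lemma~\ref{lem:obs}(2) gives $\PP\{a\in O'\}\le e^{-2n\sigma^2\rho_a}=e^{-\tau_L\rho_a}$. Applying \eqref{eq:markov} and Lemma~\ref{lem:params}(4) to $O'$ shows that $E_3$ fails with probability at most $2e^{-L}$.

\item $E_4$: if $p_{a^*}\le1/(4\kappa)$, this is the event $\hp_{a^*}<1/(2\kappa)$. Otherwise it is the event $\hmu_{a^*}\ge\mu^*-\sqrt{8\kappa L/n}$. In the first case it fails with probability at most $e^{-n/(12\kappa)}\le e^{-L}$. In the second it fails with probability at most $e^{-L}$, by Lemma~\ref{lem:obs}(1).
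\end{itemize}
Assume that all four events hold.

An arm with $\hp_a<1/(2\kappa)$ lies in $\cH\cup U$, which has cost less than $2\kappa$. Hence $\hk\le2\kappa$. The set $J\setminus J'$ has cost more than $\kappa/4$. If $\hk<\kappa/4$, all its arms would satisfy $\hp_a<2/\kappa<1/\hk$, contradicting the definition of $\hk$. So $\kappa/4\le\hk\le2\kappa$, and therefore $2\kappa\le W\le17\kappa$.

If $a^*\in S_0$ we are done. Otherwise $\hp_{a^*}\ge1/\hk\ge1/(2\kappa)$, so the second case of $E_4$ applies. Moreover $P\ne\cF$, which gives
\[
c(P)\ge w(P)\ge W\ge2\kappa>c(\cH)+c(O).
\]
Thus $P$ contains an arm $b\notin\cH\cup O$. It is ranked above $a^*$, so
\[
\mu_b\ge\hmu_b-\eps\ge\hmu_{a^*}-\eps\ge\mu^*-\eps-\sqrt{8\kappa L/n}.
\]
It remains to bound $\eps=\sigma+15\sigma^2+v$. Let $x=\sqrt{\kappa L/n}\le1/10$. Then $\sigma=\sqrt{\lambda/(2n)}+x/\sqrt2$, $v\le x/2$, and $15\sigma^2\le15\lambda/n+15x^2\le15\lambda/n+3x/2$. The lemma follows because $1/\sqrt2+1/2+3/2+\sqrt8<6$.
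\end{proof}

\begin{lemma}\label{lem:tournament}
Let $L\ge1$. Condition on an outcome of steps 1--4 with $W\ge2\kappa$ and $k\ge1$. With probability at least $1-12e^{-L}$, the output satisfies $\mu_{\widehat a}\ge\max_{a\in S_0}\mu_a-16\sqrt{L/k}$.
\end{lemma}
\begin{proof}
For $a\in\cF$, the value $\Sample(a,\ell)$ deviates from $\mu_a$ by more than $u$ in a given direction with probability at most $e^{-\ell u^2}$. If $c_a\le W$, this follows from Hoeffding's inequality. If $c_a>W$, then $a\notin\cH$ because $c(\cH)\le\kappa$. In that case $p_a\ge1/\kappa\ge2/W$, and Lemma~\ref{lem:obs}(1) applies.

Let $u_j=\sqrt{(L+j)/(2^jk)}$. Condition on the history before round $j$, with $S_j\ne\emptyset$, and fix an arm $a'$ of largest mean in $S_j$. Consider three bad events:
\begin{enumerate}
\item[(i)] the estimate of $a'$ in step 6 is below $\mu_{a'}-u_j$;
\item[(ii)] the arms overestimated by more than $u_j$ in step 6 have total weight at least $w(S_j)/4$;
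\item[(iii)] $|z_j-\mu_{b_j}|>u_j$.
\end{enumerate}
Their probabilities are at most $e^{-L-j}$, $4e^{-L-j}$ and $2e^{-L-j}$. For (ii) we used Markov's inequality, and for (iii) the fact that the score comes from fresh pulls. So with probability at least $1-7\sum_{j\ge0}e^{-L-j}\ge1-12e^{-L}$, no bad event occurs in any round. Assume this.

Since $w(P_j)\ge w(S_j)/4$, some arm of $P_j$ is overestimated by at most $u_j$. Either $a'\in P_j$, or this arm is ranked above $a'$. In both cases
\[
\max_{a\in P_j}\mu_a\ge\max_{a\in S_j}\mu_a-2u_j .
\]
We have $P_j=S_{j+1}\cup\{b_j\}$, and $S_j$ is eventually empty. By induction,
\[
\max_j\mu_{b_j}\ge\max_{a\in S_0}\mu_a-2\sum_{j\ge0}u_j .
\]
Put $x=2^{-1/2}$. Then $u_j\le u_0\sqrt{1+j}\,x^j\le u_0$, and Cauchy--Schwarz gives $\sum_j\sqrt{1+j}\,x^j\le(1-x)^{-3/2}<7$. Choosing the finalist by its score loses at most a further $2u_0$. The total loss is at most $16u_0$.
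\end{proof}

We now finish the proof of Theorem~\ref{thm:upper}. Let $L=\log(18/\delta)\le5\log(2/\delta)$. If $B<1000\lambda$ or $\eta B<1000\kappa L$, the right side of \eqref{eq:hp} exceeds $1$ and there is nothing to prove. Otherwise $B\ge4000$, and
\[
120\tau_L\le240(\lambda+\kappa L)\le0.36B\le0.4B\le n .
\]
So Lemma~\ref{lem:screen} applies. On its event $\eta B\ge12W$, which gives $k\ge1$ and $k\ge\eta B/(24W)\ge\eta B/(408\kappa)$. By Lemma~\ref{lem:tournament}, with probability at least $1-18e^{-L}=1-\delta$,
\[
r(B)\le\sqrt{\frac{\lambda}{2n}}+\frac{15\lambda}{n}+6\sqrt{\frac{\kappa L}{n}}+324\sqrt{\frac{\kappa L}{\eta B}} .
\]
Since $(1-\eta)B\le n+1$ and $1/2\le\lambda\le B$,
\[
\sqrt{\frac{\lambda}{2n}}\le\Big(1+\frac1n\Big)\sqrt{\frac{\lambda}{2(1-\eta)B}}\le\sqrt{\frac{\lambda}{2(1-\eta)B}}+\frac{2\lambda}{n}.
\]
As $n\ge0.4B\ge0.8\eta B$, the terms other than $\sqrt{\lambda/(2(1-\eta)B)}$ sum to at most $43\lambda/B+331\sqrt{\kappa L/(\eta B)}$. This proves \eqref{eq:hp}.

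The algorithm does not depend on $\delta$. So for every $t>0$, the regret exceeds the sum of the first and third terms of \eqref{eq:hp} by more than $Ct\sqrt{\kappa/(\eta B)}$ with probability at most $2e^{-t^2}$. Integrating over $t$ gives \eqref{eq:exp}. The statements for $\eta=1/2$ follow from $\kappa\le4\lambda$ when $\lambda\le B$, and from $r(B)\le1$ when $\lambda>B$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}

For $a=a_{i,x}\in\cR$, let $f_a=1$ if $X_i=x$ and $f_a=-\rho_a$ otherwise. When $X_i$ has its prescribed marginal, $E[f_a]=0$ and $E[f_a^2]=\rho_a$. For $\theta\in\mathbb{R}^{\cR}$ with $\|\theta\|_1<1/2$, define an instance $\nu_\theta\in\cI(\cG,\bp)$ as follows.
\begin{itemize}
\item The $X_i$ ignore their parents and are independent, with marginals $\bp$.
\item Every node other than $X_1,\dots,X_M,Y$ is a fixed injective function of the values of its parents, and is constant if it has none.
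\item $Y$ is Bernoulli with mean $\frac12+\sum_{a\in\cR}\theta_af_a$.
\end{itemize}
The last rule is a valid conditional distribution on $\cG$. Indeed, the value of each frontier node can be decoded from the parents of $Y$, along a directed path that contains no other intervenable node.

Under every arm, a sample is a fixed function of $(X_1,\dots,X_M,Y)$, and the law of $(X_1,\dots,X_M)$ does not depend on $\theta$. An arm $a\in\cR$ has mean $\frac12+\theta_a$, and the other arm of the same node has mean $\frac12-\rho_a\theta_a$. All arms outside $\cF$ have mean $\frac12$. When arm $b$ is pulled,
\begin{equation}\label{eq:info}
E[f_a^2]\le\rho_a+\one\{b=a\}.
\end{equation}

Fix an algorithm. Let $\PP_\theta$ be the law of its transcript on $\nu_\theta$, including its random seed. Let $T_a$ be its number of pulls of $a$, and let $e_a$ be the unit vector at $a$. There are at most $B$ rounds, and $\sum_{a\in\cR}c_aT_a\le B$.

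\begin{lemma}\label{lem:many}
Let $\eps\in(0,1/2)$ and $\beta,s\in(0,1]$, and put $\tau=2(1+\beta)\eps^2B/(1-4\eps^2)$. Suppose that
\begin{equation}\label{eq:cond}
\lambda>\tau+\kappa\Big(6+\frac2\beta\log\frac1s\Big).
\end{equation}
Then $\PP_{\eps e_a}\{r(B)\ge\eps\}>1-s$ for some $a\in\cR$.
\end{lemma}
\begin{proof}
On $\nu_{\eps e_a}$, every arm other than $a$ has regret at least $\eps$. Suppose that the conclusion fails. Then for each $a\in\cR$ the event
\[
A_a=\{\widehat a=a\}\cup\{T_a>B/\tau\}
\]
satisfies $\PP_{\eps e_a}(A_a)\ge s$. We bound its probability from below under $\PP_0$, the law for $\theta=0$.

Fix $a$. Stop the run when the algorithm terminates, or just before a pull that would bring the number of pulls of $a$ above $B/\tau$. The stopped transcript determines whether $A_a$ occurs. The likelihood ratio of $\PP_{\eps e_a}$ to $\PP_0$ after $t$ rounds is
\[
Z_t=\prod_{t'\le t}\big(1+2\eps f_a(t')(2Y_{t'}-1)\big),
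\]
where $f_a(t')$ and $Y_{t'}$ are the values in round $t'$. Let $Z$ be its value at the stopping time.

Put $\alpha=1+\beta\in(1,2]$. Then $|\binom{\alpha}{2j}|\le\binom\alpha2=\alpha\beta/2$ for all $j\ge1$. So for $|z|<1$,
\[
\frac{(1+z)^\alpha+(1-z)^\alpha}{2}=\sum_{j\ge0}\binom{\alpha}{2j}z^{2j}\le1+\frac{\alpha\beta}{2}\cdot\frac{z^2}{1-z^2}.
\]
Under $\PP_0$, the reward is a fair coin given the past and the current values of $X_1,\dots,X_M$. Taking $z=2\eps f_a(t)$ shows that the conditional $\alpha$-th moment of the $t$-th factor is at most $1+\beta\tau f_a(t)^2/B$. Let $T_a(t)$ count the pulls of $a$ in the first $t$ rounds. By \eqref{eq:info},
\[
Z_t^\alpha\exp\Big(-\frac{\beta\tau}{B}\big(t\rho_a+T_a(t)\big)\Big)
\]
is a $\PP_0$-supermartingale that starts at $1$. At the stopping time, $t\le B$ and $T_a(t)\le B/\tau$. Hence $E_0[Z^\alpha]\le e^{\beta(\tau\rho_a+1)}$. H\"older's inequality now gives
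\[
s^\alpha\le\big(E_0[Z\one_{A_a}]\big)^\alpha\le E_0[Z^\alpha]\,\PP_0(A_a)^\beta,
\qquad\text{so}\qquad
\PP_0(A_a)\ge s^{2/\beta}e^{-\tau\rho_a-1}.
\]

On the other hand, the algorithm outputs one arm and respects its budget. So in every run
\[
\sum_{a\in\cR}\min\Big\{1,\frac{c_a}{\tau}\Big\}\one_{A_a}\le1+\sum_{a\in\cR}\frac{c_a}{\tau}\cdot\frac{\tau T_a}{B}\le2 .
\]
Taking expectations under $\PP_0$ yields $\Phi(\tau)\le2e\,s^{-2/\beta}$. Since $\log(2e)<2$, Lemma~\ref{lem:params}(2) contradicts \eqref{eq:cond}.
\end{proof}

\begin{lemma}\label{lem:two}
For every $\eps\in(0,1/12]$ there is a $\theta$ with $\PP_\theta\{r(B)\ge\eps\}\ge\frac14e^{-86\eps^2B/\kappa}$.
\end{lemma}
\begin{proof}
Fix $b\in J$ and let $\theta=\eps e_b$. By Lemma~\ref{lem:params}(1) and the budget constraint, some $a\in J$ has $E_\theta[T_a]\le B/c(J)\le2B/\kappa$. Let $\theta'=\theta+2\eps e_a$ if $a\ne b$, and $\theta'=\theta-2\eps e_a$ if $a=b$. On $\nu_\theta$, every arm other than $b$ has regret at least $\eps$. On $\nu_{\theta'}$, the arm $b$ has regret at least $\eps$.

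The conditional means of $Y$ in the two instances lie in $[1/4,3/4]$ and differ by $2\eps|f_a|$. The divergence between Bernoulli laws with means $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$. By the chain rule, \eqref{eq:info} and $\rho_a\le2/\kappa$,
\[
\KL(\PP_\theta,\PP_{\theta'})\le\frac{16}{3}\cdot4\eps^2\big(B\rho_a+E_\theta[T_a]\big)\le\frac{86\eps^2B}{\kappa}.
\]
Now apply the Bretagnolle--Huber inequality to $A=\{\widehat a=b\}$.
\end{proof}

To prove the theorem, let $\ell=\log(1/\delta)\ge\log8$.

\medskip\noindent\textbf{Case a} ($\lambda\le16\kappa\ell$): Apply Lemma~\ref{lem:two} with $\eps=\min\{1/12,\sqrt{\kappa\ell/(258B)}\}$. The regret is at least $\eps$ with probability at least $\frac14\delta^{1/3}\ge\delta$. This suffices, since $\kappa\ell\ge(\lambda+\kappa\ell)/17$ and $17\cdot258<70^2$.

\medskip\noindent\textbf{Case b} ($\lambda>16\kappa\ell$): Apply Lemma~\ref{lem:many} with $\eps=\min\{1/4,\sqrt{\lambda/(12B)}\}$, $\beta=1$ and $s=1/2$. Here $\tau\le16\eps^2B/3<\lambda/2$ and $\kappa(6+2\log2)<8\kappa<\lambda/2$, so \eqref{eq:cond} holds. The regret is at least $\eps$ with probability more than $1/2$. This suffices, since $\lambda\ge(\lambda+\kappa\ell)/2$.

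\medskip
Taking $\delta=1/8$ gives $r^*(B)\ge\frac1{560}\min\{1,\sqrt{\lambda/B}\}$. Theorem~\ref{thm:upper} gives the matching upper bound. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

For the lower bound we may assume $y\le1/5$. Apply Lemma~\ref{lem:many} with
\[
\beta=s=y,\qquad\eps=(1-y)\sqrt{\frac{\lambda}{2B+4\lambda}}<\frac12 .
\]
We have $1-4\eps^2\ge2B/(2B+4\lambda)$, and hence $\tau\le(1+y)(1-y)^2\lambda\le(1-y)\lambda$. Since $\kappa=y^3\lambda$ and $y\log(1/y)\le1/e$,
\[
\kappa\Big(6+\frac2y\log\frac1y\Big)\le y\lambda\Big(\frac6{25}+\frac2e\Big)<y\lambda .
\]
So \eqref{eq:cond} holds. Therefore $r^*(B)\ge(1-y)\eps\ge(1-5y)\sqrt{\lambda/(2B+4\lambda)}$.

For the upper bound, rewrite \eqref{eq:exp} as
\begin{equation}\label{eq:ratio}
E[r(B)]\le\sqrt{\frac{\lambda}{2B}}\left(\frac1{\sqrt{1-\eta}}+2C\sqrt{\frac{2y^3}{\eta}}+C\sqrt{\frac{2\lambda}{B}}\right).
\end{equation}
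The definition of $r^*(B)$ allows $\eta$ to depend on $\bp$, so take $\eta=\min\{1/2,y\}$. Then $(1-\eta)^{-1/2}\le1+\eta\le1+y$. Lemma~\ref{lem:params}(3) gives $y\le2$, so $y/\eta\le4$ and $\sqrt{y^3/\eta}\le2y$. This proves the upper bound. The claim for fixed $\eta$ follows from \eqref{eq:ratio} and the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}\label{sec:pf-uniform}

We first show that $\Lambda_k\le3\lambda$ for every $k$. Put $z=\lambda q_k$. The $k$ least probable arms of $\cR$ have $\rho_a\le2q_k$, so $\Phi(\lambda)\le1/2$ implies
\[
k\min\{1,\gamma/\lambda\}\le\tfrac12e^{2z}.
\]
If $\gamma>\lambda$, then $1+k\le2k\le e^{2z}$, so $q_k>0$ and $\Lambda_k\le2\lambda$. If $\gamma\le\lambda$ and $q_k=0$, then $\Lambda_k=\gamma k\le\lambda/2$. If $\gamma\le\lambda$ and $q_k>0$, then $k\gamma q_k\le ze^{2z}\le e^{3z}-1$, so $\Lambda_k\le3\lambda$.

It remains to show that $\Phi(8\Lambda)\le1/2$. Put $z_k=\Lambda q_k$ and $g=\min\{1,\gamma/\Lambda\}$. From $\Lambda_k\le\Lambda$ we have
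\begin{equation}\label{eq:zk}
k\min\{1,\gamma q_k\}\le e^{z_k}-1 .
\end{equation}
If $0<z_k\le1/2$, the right side of \eqref{eq:zk} is less than $2z_k\le1$. The minimum then equals $\gamma q_k$, and so $\gamma k\le2\Lambda$. The same bound holds when $z_k=0$. The indices with $z_k\le1/2$ form an initial segment, so together they contribute at most $2\Lambda/(8\Lambda)=1/4$ to $\Phi(8\Lambda)$.

If $z_k>1/2$, then $\min\{1,\gamma q_k\}\ge g/2$. By \eqref{eq:zk}, $e^{-8z_k}\le e^{-3}e^{-2z_k}\le e^{-3}(1+kg/2)^{-2}$. These indices contribute at most
\[
e^{-3}\sum_{k\ge1}\frac{g}{(1+kg/2)^2}\le e^{-3}\int_0^\infty\frac{g\,dt}{(1+tg/2)^2}=2e^{-3}<\frac14 .
\]
Hence $\lambda\le8\Lambda$. The statement about $r^*(B)$ follows from Theorem~\ref{thm:lower}. \qed

\end{document}
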